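# Limits of optimized Schwarz methods with two subdomains for the Helmholtz equation in an open cavity

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Absorbing transmission conditions (TCs) were introduced into Schwarz methods for the Helmholtz equation in [6]. Their parameters were optimized *without* overlap in [10, 9], and *with* overlap by Gander and Zhang [11, 12]. For two half-spaces, an overlap proportional to the wavelength, and Fourier frequencies kept at a fixed distance from the wave number $\omega$, the convergence factor in [11] is $1-O(\omega^{-1/8})$. Faster convergence has since been sought with rational TCs of higher degree [3, 16, 7], with perfectly matched layers [8], and with relaxed two-sided Robin TCs, for which rates independent of $\omega$ were obtained in [5, 18]. It is also known that the outer boundary conditions strongly affect convergence, see [13, 20]. High-frequency bounds for the impedance TC can be found in [14, 17], and upper bounds for GMRES in the presence of trapping in [19]. We know of no lower bound that covers all TCs of a given degree together with Krylov acceleration.

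In this paper, we find the best exponent of $\omega$ for the *open cavity*, one of the two test problems of [11]. We work at the continuous level, with two subdomains and an overlap $L=C_L\omega^{-\gamma}$, $\gamma\ge1$. For a set of wave numbers of density one, we prove that GMRES can stagnate for $\omega^{1/3-\varepsilon}$ steps, whichever constant coefficient rational TCs of bounded degree are used. We must exclude only the case of two equal subdomains with two different TCs, where the statement is false. We then construct a second-order TC with which GMRES halves every residual in $O(\omega^{1/3}\log\omega)$ steps, again on a set of density one, provided $0<\omega L\le3$ and $\gamma\le5/3$. In this range the best exponent is thus $1/3$, and raising the degree cannot lower it. We finally show that, on two equal subdomains, the stationary iteration with the optimized second-order TC of [11] diverges for all large $\omega$.

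## 2 Schwarz methods for the open cavity

Our model problem is
$$
\begin{aligned}
(\omega^2+\Delta)u&=f &&\text{in }(0,1)^2,\\
u&=0&&\text{at }y=0,1,\\
\big(\partial_n-i\omega-\tfrac{i}{2\omega}\partial_{yy}\big)u&=0&&\text{at }x=0,1.
\end{aligned}\tag{1}
$$
We fix $0<a<1$ and set $\Omega_1=(0,a+\frac L2)\times(0,1)$, $\Omega_2=(a-\frac L2,1)\times(0,1)$. The experiments in [11] have $a=\frac12$. The iterate $u_m^{n+1}$, $m=1,2$, satisfies (1) in $\Omega_m$ together with
$$
\begin{aligned}
(\partial_x+\mathscr S_1)u_1^{n+1}&=(\partial_x+\mathscr S_1)u_2^n&&\text{at }x=a+\tfrac L2,\\
(-\partial_x+\mathscr S_2)u_2^{n+1}&=(-\partial_x+\mathscr S_2)u_1^n&&\text{at }x=a-\tfrac L2.
\end{aligned}
$$
We assume throughout that $\omega\notin\pi\mathbb N$, and expand the errors in the modes $\sin ky$, $k=j\pi$, $j\ge1$. Let $\lambda=\sqrt{k^2-\omega^2}$ for $k>\omega$ and $\lambda=-i\sqrt{\omega^2-k^2}$ for $k<\omega$.

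We say that the TCs have *degree at most $d$* if the symbol $s_m$ of $\mathscr S_m$ is a quotient of polynomials in $\lambda$ of degree at most $d$. The Dirichlet condition $s_m=\infty$ is allowed. The coefficients are arbitrary complex numbers and may depend on $\omega$, $a$ and $L$ in any way. This class contains the Robin, second-order and Padé conditions, and also the half-space transparent condition $s_m=\lambda$. We always assume that the subdomain problems are uniquely solvable for each mode.

By the outer boundary conditions, the errors in $\Omega_1$ and $\Omega_2$ are multiples of $e^{\lambda(x-a)}-z_1e^{-\lambda(x-a)}$ and $e^{-\lambda(x-a)}-z_2e^{\lambda(x-a)}$, where
$$
z_1=Re^{-2\lambda a},\qquad z_2=Re^{-2\lambda(1-a)},\qquad R=\Big(\frac{\lambda+i\omega}{\lambda-i\omega}\Big)^2 .
$$
The TCs then give the convergence factor of a double iteration, cf. [13],
$$
\rho=\frac{(r_1-z_2)(r_2-z_1)}{(1-r_1z_1)(1-r_2z_2)},\qquad r_m=\frac{s_m-\lambda}{s_m+\lambda}e^{-\lambda L}.\tag{2}
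$$
For $R=0$ this is the factor studied in [11]. We will mostly use
$$
\mu:=1-\rho=\frac{(1-r_1r_2)(1-z_1z_2)}{(1-r_1z_1)(1-r_2z_2)},\tag{3}
$$
and write $\lambda_j,\rho_j,\mu_j$ for the values at $k=j\pi$.

*Remark 1.* As in [11], two parameters $\sigma_1,\sigma_2$ define a second-order TC,
$$
\mathscr S_1=\mathscr S_2=\frac{\sigma_1\sigma_2-\omega^2-\partial_{yy}}{\sigma_1+\sigma_2},\qquad
r_1=r_2=r=\frac{\sigma_1-\lambda}{\sigma_1+\lambda}\cdot\frac{\sigma_2-\lambda}{\sigma_2+\lambda}\,e^{-\lambda L}.\tag{4}
$$

## 3 Optimized transmission conditions

Eliminating $u_2$ gives an equation $(I-T)g=b$ for the interface data of $u_1$, and $I-T$ is diagonal in the sine basis with entries $\mu_j$. After $n$ steps of the stationary iteration, of a relaxed iteration or of GMRES, the residual has been multiplied by $P(I-T)$, where $P$ is a polynomial with $\deg P\le n$ and $P(0)=1$. We therefore ask how small the TCs can make
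$$
E_n:=\inf_{\deg P\le n,\ P(0)=1}\ \sup_{j\ge1}|P(\mu_j)|.\tag{5}
$$
This number bounds the relative GMRES residual in $L^2(0,1)$ from above. Conversely, for a normal matrix the min–max value over the eigenvalues equals the relative GMRES residual for some initial residual [15]. A lower bound for (5) that uses only finitely many modes is hence a lower bound for GMRES in the worst case.

A set $W$ of wave numbers has *density one* if $[0,t]\setminus W$ has measure $o(t)$ as $t\to\infty$.

**Theorem 1.** *Let $L=C_L\omega^{-\gamma}$, and let $C_L\ge0$, $\gamma\ge1$, $d\ge0$, $0<a<1$ and $0<\varepsilon<1/3$ be fixed. There is a set $W$ of density one, depending only on these constants, with the following property. Let $\omega\in W$ and take any TCs of degree at most $d$, with $s_1=s_2$ if $a=\frac12$. Then*
$$
E_n\ge1-\omega^{-\varepsilon/20}\qquad\text{for all }n\le\omega^{1/3-\varepsilon}.
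$$
*This remains true if the supremum in (5) is restricted to the propagating modes $j\pi<\omega$.*

**Theorem 2.** *Let $0<a<1$ and $L=C_L\omega^{-\gamma}$ with $C_L>0$, $1\le\gamma\le5/3$, and $C_L\le3$ if $\gamma=1$. Use the TC (4) with*
$$
\sigma_1=\frac{\omega^{1/2}}{\log\omega}-i\,\omega^{2/3},\qquad \sigma_2=\Big(\frac i\omega-\frac L2\Big)^{-1}.\tag{6}
$$
*There are a constant $C$ and a set $W$ of density one such that $E_n\le\frac12$ for $\omega\in W$ and $n\ge C\omega^{1/3}\log\omega$.*

**Theorem 3.** *Let $a=\frac12$ and use the TC (4) with $\sigma_m=(1-i)p_m$. Suppose that $p_1\ge c\,\omega^{5/8}$ for some $c>0$, and that $p_2/p_1\to\infty$ and $p_1L\to0$ as $\omega\to\infty$. These conditions hold for the parameters of [11, Theorem 2] for every $\gamma\ge1$. Then $|\rho_j|>1$ for some $j$ whenever $\omega$ is large enough.*

*Remark 2.* Taking $P(\mu)=(1-\mu)^n$ in Theorem 1 gives $\max_j|\rho_j|\ge1-\omega^{-1/3+\varepsilon}$ for large $\omega\in W$. The proof uses only modes with $\omega-k$ of order $\omega^{1/3}$. Removing a fixed interval of frequencies around $\omega$, as in [11], therefore does not help.

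*Remark 3.* The exponent has a simple interpretation. A mode with $|\lambda|\approx\Lambda$ loses a fraction of order $\Lambda/\omega$ at each reflection from the outer boundary, and there are about $\Lambda^2/\omega$ such modes. GMRES can either wait $\omega/\Lambda$ steps for them to leave or remove them one at a time. The two costs balance at $\Lambda=\omega^{2/3}$.

*Remark 4.* The restriction for $a=\frac12$ cannot be dropped. With $L=0$, $s_1=\infty$ and $s_2=0$, formula (3) gives $\mu\equiv2$, so that $E_1=0$. Theorem 1 shows that, for problem (1) and TCs of bounded degree, a rate independent of $\omega$ of the kind found in [5, 18] is impossible at every other position of the interface.

*Remark 5.* Theorems 1 and 2 cover both scalings, $\gamma=1$ and $\gamma=3/2$, of [11, Table 2]. They are asymptotic and do not predict the entries of that table, where $(\omega/\pi)^{1/3}<6$. We do not know whether they hold for all large $\omega$.

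## 4 Proof of the lower bound

We first show that, for any TCs, many eigenvalues $\mu_j$ lie close to a line through the origin, on both sides of the origin and at all relevant scales. We then show that no TCs can gather them into a few clusters. Finally, we show that a polynomial of low degree cannot be small on such a set.

Write $\omega=\pi\nu$ with $\nu\in[X,2X]$, where $X=K^3$ is a large power of two. For propagating modes we write $\lambda=-i\pi\kappa$, so that $\kappa_j=\sqrt{\nu^2-j^2}$ and
$$
z_1=Re^{2\pi ia\kappa},\qquad z_2=Re^{2\pi i(1-a)\kappa},\qquad R=\Big(\frac{\nu-\kappa}{\nu+\kappa}\Big)^2 .
$$
We use only $\kappa\in[K^2/2,3K^2]$, where $R=1+O(1/K)$. Set
$$
\delta=\varepsilon/6<1/18,\qquad \eta=1/\lceil K^\delta\rceil,\qquad t_q=\eta^{-12}K^{-1}e^{q\eta}\quad(0\le q\le Q),
$$
where $Q\le\eta^{-1}\log K$ is the last index with $t_Q\le\eta$. Positive constants $c,C$, and those implied by $O$ and $\asymp$, depend only on $a,d,C_L,\gamma,\varepsilon$. It suffices to prove the theorem for $\nu$ outside a subset of $[X,2X]$ of measure $O(\eta X)$ that is independent of the TCs.

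### 4.1 Nearly resonant modes

Divide $[0,1)$ into intervals of length $\eta$. We sort the integers $l\in[K^2,2K^2)$ into $\eta^{-2}$ *classes*, according to the interval containing $l/K^2-1$ and the interval containing the fractional part of $al$. A class $\mathcal C$ is *large* if $\#\mathcal C\ge\eta^3K^2$. The other classes together contain at most $\eta K^2$ integers.

For $0\le q<Q$, let $J_q^\pm(\mathcal C)$ be the set of integers $j$ such that
$$
t_q\le\pm K\big(\sqrt{\nu^2-l^2}-j\big)<t_{q+1}\quad\text{for some }l\in\mathcal C.
$$
Since $\kappa_j^2-l^2=(\sqrt{\nu^2-l^2}-j)(\sqrt{\nu^2-l^2}+j)$, such a pair satisfies
$$
\kappa_j-l=\pm\frac{\nu}{Kl}\,t_q\,(1+O(\eta))=O(\eta).\tag{7}
$$
In particular, $j$ and $l$ determine each other.

**Lemma 1.** *For $\nu$ outside a set of measure $O(\eta X)$, we have $\#J_q^\pm(\mathcal C)\ge\frac12\eta^4Kt_q$ for all large classes, all $0\le q<Q$ and both signs.*

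*Proof.* Fix $\mathcal C$, $q$ and the sign. The cardinality is $Z(\nu)=\sum_{l\in\mathcal C}\psi(\sqrt{\nu^2-l^2})$, where $\psi$ is the indicator function of $I+\mathbb Z$ for an interval $I$ of length $w\ge\eta t_q/K\ge\eta^{-11}K^{-2}$. The function $\psi-w$ has a primitive bounded by $w$. If $g'$ is monotone and does not vanish on an interval $\mathcal I$, the second mean value theorem therefore gives
$$
\int_{\mathcal I}\psi(g(u))\,du=w|\mathcal I|+O\big(w/\min|g'|\big).\tag{8}
$$
In particular, each term of $Z$ has integral $wX+O(w)$ over $[X,2X]$.

For two terms with $l<l'$, substitute $u=\sqrt{\nu^2-l'^2}$. Then $d\nu\le du$, and $u$ runs through an interval $\mathcal I$ of length $X+O(K)$. We have $\sqrt{\nu^2-l^2}=u+g(u)$ with $g(u)=\sqrt{u^2+l'^2-l^2}-u$. Here $g=O(K)$, $g'$ is monotone and $|g'|\asymp(l'-l)/K^4$. The integral of the product of the two terms is at most
$$
\int_{\mathcal I}\psi(u)\psi(u+g(u))\,du=\int_I\#\{u\in\mathcal I\cap(v+\mathbb Z):\ \psi(v+g(u))=1\}\,dv .
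$$
For fixed $v$, the set $\{u\in\mathcal I:\psi(v+g(u))=1\}$ consists of $O(K)$ intervals, and its measure is given by (8). The last integrand is thus at most $wX+O(wK^4/(l'-l)+K)$. Summing over $l,l'$, we obtain
$$
\frac1X\int_X^{2X}(Z-w\,\#\mathcal C)^2\,d\nu\le C(wK^2+w^2K^3\log K).
$$
By Chebyshev's inequality, $Z<\frac12w\,\#\mathcal C$ on at most a fraction $C\eta^{-6}(\eta^{11}+K^{-1}\log K)\le C\eta^5$ of $[X,2X]$. There are at most $2\eta^{-3}\log K$ choices of $\mathcal C$, $q$ and the sign, and $w\,\#\mathcal C\ge\eta^4Kt_q$. ∎

### 4.2 Location of the eigenvalues

Let $\xi=\kappa/K^2$ and $\theta=\pi LK^2=O(1/K)$, so that $e^{-\lambda L}=e^{i\theta\xi}$. Let $\|\cdot\|$ be the maximum norm on $1\le\xi\le2$. We can write $r_m=e^{i\theta\xi}B_m/A_m$, with polynomials $A_m,B_m$ in $\xi$ of degree at most $d+1$ and $\max(\|A_m\|,\|B_m\|)=1$. Then (3) becomes
$$
\mu(\kappa)=\frac{U\,(1-z_1z_2)}{G_1G_2},\qquad U=A_1A_2-e^{2i\theta\xi}B_1B_2,\qquad G_m=A_m-e^{i\theta\xi}B_mz_m .
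$$
If $U\equiv0$, then $\mu\equiv0$ and the theorem is trivial. We assume $\|U\|>0$.

Let $V_\theta$ be the solution space of $[\partial_\xi(\partial_\xi-i\theta)(\partial_\xi-2i\theta)]^{2d+7}\varphi=0$. It has dimension $N=6d+21$ and contains the products of $1,e^{i\theta\xi},e^{2i\theta\xi}$ with all polynomials of degree at most $2d+6$. For $0\le p<N$, let $\varphi_p(\xi,\theta)$ be the solution with the same initial data at $\xi=0$ as $\xi^p$. These functions form a basis of $V_\theta$, are entire in $(\xi,\theta)$, and satisfy $\varphi_p(\xi,0)=\xi^p$.

**Lemma 2.** *For any TCs as in Theorem 1, there are a large class $\mathcal C$, an integer $l_0\in\mathcal C$ and a number $c_0$ with $0<|c_0|\le C$ such that $\zeta:=\mu/c_0$ satisfies*
$$
\zeta(\kappa)=\frac{Kl_0}{\nu}(\kappa-l)(1+O(\eta)),\qquad |G_1G_2|\ge c,\tag{9}
$$
*whenever $l\in\mathcal C$, $\kappa$ is real and $(\eta K)^{-1}\le|\kappa-l|=O(\eta)$. In particular,*
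$$
\zeta(\kappa_j)=\pm t_q(1+O(\eta))\qquad\text{for }j\in J^\pm_q(\mathcal C).\tag{10}
$$

*Proof.* An element of $V_\theta$ of norm one has bounded coordinates in the basis $\varphi_p$. On $[\frac12,3]$ it therefore has a bounded derivative and differs by $O(\theta)$ from a polynomial of degree less than $N$. By the Remez inequality, its modulus is at least $c$ on $[1,2]$ outside a set of measure $1/4$. We apply this to $U/\|U\|$, and for each $m$ to one of $A_m,B_m$ that has norm one. This gives a point of $[1,2]$, and hence a subinterval of length $c$, on which
$$
|U|\ge c\|U\|,\qquad |A_m|+|B_m|\ge c\quad(m=1,2).
$$

At an integer $\kappa=l$ we have
$$
G_1=A_1-B_1e^{2\pi ial}+O(1/K),\qquad G_2=A_2-B_2e^{-2\pi ial}+O(1/K).
$$
Let $a\ne\frac12$, and take three consecutive integers with $l/K^2$ in our subinterval. The three numbers $e^{2\pi ial}$ have mutual distances at least $c$, while $A_m,B_m$ change by $O(K^{-2})$. If $|G_m|$ were small at two of the three integers, subtraction would show that $|B_m|$, and then $|A_m|$, is small. Thus each $G_m$ is small at no more than one of them, and one of the three has $|G_1|,|G_2|\ge c$. If $a=\frac12$, we can take $G_1=G_2$ and argue in the same way with two consecutive integers.

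We have found at least $cK^2$ integers at which $|U|/\|U\|$, $|G_1|$ and $|G_2|$ are at least $c$. One of them, $l_0$, lies in a large class $\mathcal C$. If $l\in\mathcal C$ and $\kappa=l+O(\eta)$, then $U/\|U\|$, $G_1$ and $G_2$ differ by $O(\eta)$ from their values at $l_0$. Moreover,
$$
1-z_1z_2=1-R^2e^{2\pi i(\kappa-l)}=-2\pi i(\kappa-l)+O(|\kappa-l|^2+1/K).
$$
This proves (9), with $c_0$ equal to $-2\pi i\nu/(Kl_0)$ times the value of $U/(G_1G_2)$ at $\kappa=l_0$. Now (10) follows from (7). ∎

### 4.3 Separation of the eigenvalues

We use an interpolation determinant, in the spirit of [2], to treat all TCs at once. Let $\mathcal B=\{0,a,1-a,1\}$, a set with three or four elements, and let $D=N\,\#\mathcal B$. Consider the $D$ functions
$$
\varphi_p(\kappa/K^2,\theta)\,e^{2\pi ib\kappa},\qquad 0\le p<N,\quad b\in\mathcal B.\tag{11}
$$
We call a tuple $j_1<\dots<j_D$ *separated at $\nu$* if its gaps are at least $1/\eta$ and all $\kappa_{j_s}$ lie in $[K^2/2,3K^2]$. Let $\Delta(\nu)$ be the determinant of the values of (11) at $\kappa_{j_1},\dots,\kappa_{j_D}$.

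**Lemma 3.** *There is a constant $C_0$ such that, for $\nu$ outside a set of measure at most one, $|\Delta(\nu)|\ge K^{-C_0}$ for all tuples separated at $\nu$.*

*Proof.* Fix a tuple. The $\nu\in[X,2X]$ at which it is separated form an interval $\mathcal I$. Let $\nu_0\in\mathcal I$. On the complex disc $|\nu-\nu_0|\le1$, the functions $\theta(\nu)$ and $\kappa_{j_s}(\nu)$ are analytic, with $\theta=O(1/K)$ and $\kappa_j''=-j^2/\kappa_j^3=O(1)$. Laplace expansion along the column blocks belonging to the different $b$ gives
$$
\Delta=\sum_\alpha\pm Y_\alpha e^{i\Phi_\alpha},\qquad \Phi_\alpha=2\pi\sum_s\alpha(s)\kappa_{j_s}.
$$
Here $\alpha:\{1,\dots,D\}\to\mathcal B$ takes each value $N$ times, and $Y_\alpha$ is a product of $N\times N$ determinants $\det[\varphi_p(\xi_s,\theta)]$ with $\xi_s=\kappa_{j_s}/K^2$.

Such a determinant, divided by the Vandermonde determinant of its nodes, is an entire function of the nodes and of $\theta$, and equals one at $\theta=0$. On the disc we also have
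$$
|\xi_s-\xi_{s'}|=\frac{|j_s^2-j_{s'}^2|}{K^2|\kappa_{j_s}+\kappa_{j_{s'}}|}\asymp\frac{|j_s-j_{s'}|}{K}.
$$
Hence $|Y_\alpha(\nu)|\asymp|Y_\alpha(\nu_0)|$ on the disc, and $cK^{-D^2}\le|Y_\alpha(\nu_0)|\le C$.

Order the numbers $\Phi'_\alpha(\nu_0)=O(K)$ as $b_1\ge\dots\ge b_M$. Since $\Phi_\alpha''=O(1)$, Cauchy's estimates give
$$
\Delta(\nu)=\sum_{k=1}^Mg_k(\nu)e^{ib_k(\nu-\nu_0)},\qquad |g_k^{(p)}(\nu_0)|\le C_p|g_k(\nu_0)|,\qquad cK^{-D^2}\le|g_k(\nu_0)|\le C .
$$
For indices $j<j'$ of the tuple, $\kappa_{j'}'-\kappa_j'=\nu_0/\kappa_{j'}-\nu_0/\kappa_j\asymp j'-j$ at $\nu_0$. Every $\alpha$ other than the nondecreasing one has an inversion, and exchanging the two values increases $\Phi_\alpha'(\nu_0)$ by at least $c/\eta$. Therefore $b_1-b_2\ge c/\eta$.

We isolate the first term with the operator
$$
\mathcal D=\prod_{m=2}^M\Big(\frac{-i\partial_\nu-b_m}{b_1-b_m}\Big)^{N_m},
$$
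where the integers $N_m$ are chosen successively so that $\delta N_m\ge N_2+\dots+N_{m-1}+D^2+1$. The first term of $\Delta$ contributes $g_1(\nu_0)(1+O(\eta))$ to $\mathcal D\Delta(\nu_0)$. The term $k\ge2$ contributes at most
$$
C\prod_{m=2}^M\Big(\frac{|b_k-b_m|+1}{b_1-b_m}\Big)^{N_m}\le CK^{N_2+\dots+N_{k-1}}\eta^{N_k}\le CK^{-D^2-1},
$$
because the factors with $m>k$ are at most one. So $|\mathcal D\Delta(\nu_0)|\ge cK^{-D^2}$. The order $S=\sum N_m$ of $\mathcal D$ is a constant, and its coefficients are $O(K^S)$. At every point of $\mathcal I$ we thus have
$$
\max_{0\le p\le S}|\Delta^{(p)}|\ge cK^{-D^2-S},\qquad \max_{0\le p\le S+1}|\Delta^{(p)}|\le CK^{S+1}.
$$

For a suitable constant $C'$, we can therefore cut $\mathcal I$ into at most $K^{C'}$ intervals, on each of which one derivative of order $p\le S$ of $\operatorname{Re}\Delta$ or $\operatorname{Im}\Delta$ has modulus at least $K^{-C'}$. A real function $h$ with $|h^{(p)}|\ge b>0$ on an interval, $p\ge1$, satisfies $\operatorname{meas}\{|h|\le t\}\le C_p(t/b)^{1/p}$ there, see [4]. For $C_0>C'$, the intervals with $p=0$ contain no point with $|\Delta|<K^{-C_0}$. The set of such points in $\mathcal I$ thus has measure at most $CK^{C'-(C_0-C')/S}$. There are at most $(2X)^D$ tuples, so it suffices to take $C_0$ large. ∎

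From now on $\nu$ lies outside the exceptional sets of Lemmas 1 and 3, neither of which depends on the TCs. We take $\mathcal C$ and $\zeta$ from Lemma 2, and put $C_1=C_0+1$.

**Lemma 4.** *A disc of radius $K^{-C_1}$ contains $\zeta(\kappa_j)$ for at most $D/\eta$ indices $j\in\bigcup_{q,\pm}J_q^\pm(\mathcal C)$.*

*Proof.* Otherwise the indices in question contain a separated tuple. Let $\chi$ be the center of the disc. The function
$$
F(\kappa)=(1+\kappa/\nu)^4\big(U(1-z_1z_2)/c_0-\chi G_1G_2\big)=(1+\kappa/\nu)^4G_1G_2\,(\zeta-\chi)
$$
is a linear combination of the functions (11), and it is $O(K^{-C_1})$ at the $D$ nodes of the tuple. By (9), $|F|\ge c\eta$ at one of the two points $l_0\pm\eta$. As the functions (11) are bounded, the coefficient vector of $F$ has norm at least $c\eta$. The matrix defining $\Delta$ thus has bounded entries and a singular value $O(K^{-C_1}/\eta)$. Hence $|\Delta|\le CK^{-C_1}/\eta<K^{-C_0}$, contradicting Lemma 3. ∎

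### 4.4 Residual polynomials

Let $\beta=1-\delta$ and $w_q=\int_{t_q}^{t_{q+1}}t^{-1-\beta}dt$. The next lemma is a discrete version of an integral used in the classical $\cos\pi\rho$ theorem, see [1, Chap. 3].

**Lemma 5.** *Let $0\le q_0\le Q$, and let $\zeta_q^\pm=\pm t_q(1+O(\eta))$ for $q_0\le q<Q$. If $\chi\neq0$ has distance at least $K^{-C_1}$ from all these points, then*
$$
\sum_{q=q_0}^{Q-1}w_q\log\Big|\Big(1-\frac{\zeta_q^+}\chi\Big)\Big(1-\frac{\zeta_q^-}\chi\Big)\Big|\ \ge\ c\max(|\chi|,t_{q_0})^{-\beta}-C\eta^{-1}\log K .
$$

*Proof.* Let $\Pi_q$ be the modulus in the sum. If $|\chi|\le t_{q_0}/4$, then $\Pi_q\ge4$. The claim follows from $\sum w_q=(t_{q_0}^{-\beta}-t_Q^{-\beta})/\beta$ and $t_Q\asymp\eta$.

Let $|\chi|>t_{q_0}/4$. For $t\in[t_q,t_{q+1}]$ and $v=t/|\chi|$, the product equals $1-t^2/\chi^2+O(\eta v(1+v))$. Hence
$$
\Pi_q\ge|1-v^2|-C\eta v(1+v).
$$
If $|1-v|\ge\sqrt\eta$, this gives $\log\Pi_q\ge\log|1-v^2|-C\sqrt\eta\min(v,1)$. If $|1-v|<\sqrt\eta$, then $|\chi|\le1$, and the distance assumption gives $\log\Pi_q\ge-2C_1\log K\ge\log|1-v^2|-2C_1\log K$.

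We integrate these bounds against $t^{-1-\beta}dt$ over $[t_{q_0},t_Q]$. Since $|\chi|\ge1/K$, extending the integral of $\log|1-v^2|$ to infinity increases it by at most
$$
\int_{t_Q}^\infty\log(1+K^2t^2)\,t^{-1-\beta}dt\le C\eta^{-1}\log K.
$$
The sum in the lemma is therefore at least
$$
|\chi|^{-\beta}\big(h(t_{q_0}/|\chi|)-C\sqrt\eta\log K\big)-C\eta^{-1}\log K,\qquad h(u):=\int_u^\infty\frac{\log|1-v^2|}{v^{1+\beta}}\,dv .
$$
Now $h(0)=\frac\pi\beta\cot\frac{\pi\beta}2>0$, and $h$ increases on $[0,\sqrt2]$ and is positive beyond. So $h\ge c$ on $[0,4]$, while $\sqrt\eta\log K\to0$. ∎

*Proof of Theorem 1.* Let $P(0)=1$ and $\deg P\le\omega^{1/3-\varepsilon}\le C\eta^{18}K$. Write $P(c_0\zeta)=\prod_\chi(1-\zeta/\chi)$, and let $E=\max_{j\pi<\omega}|P(\mu_j)|$. We may assume $E\le1$.

Call $q$ *bad* if, for one of the two signs, every $\zeta(\kappa_j)$ with $j\in J_q^\pm(\mathcal C)$ lies within $K^{-C_1}$ of some zero $\chi$. By Lemmas 1 and 4 and by (10), there are then at least $\eta^5Kt_q/(2D)$ zeros of modulus at most $2t_q$.

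Let $q_0-1$ be the largest bad index, with $q_0=0$ if there is none. For $q_0\le q<Q$ and each sign, choose a point $\zeta_q^\pm=\zeta(\kappa_j)$, $j\in J_q^\pm(\mathcal C)$, at distance at least $K^{-C_1}$ from all zeros. Summing Lemma 5 over the zeros gives
$$
\sum_{q=q_0}^{Q-1}w_q\log|P(c_0\zeta_q^+)P(c_0\zeta_q^-)|\ \ge\ c\sum_\chi\max(|\chi|,t_{q_0})^{-\beta}-\eta^{16}K .\tag{12}
$$
The left side is at most zero. If $q_0>0$, the first term on the right is at least $c\eta^5Kt_{q_0}^{\delta}\ge c\eta^6K$, a contradiction. Hence $q_0=0$ and $\sum w_q\ge ct_0^{-\beta}\ge c\eta^{13}K$. Then (12) gives $\log E\ge-C\eta^3$, so that $E\ge1-\eta\ge1-\omega^{-\varepsilon/20}$. ∎

*Remark 6.* The same bound holds when GMRES accelerates single parallel iterations, acting on the data of both interfaces. The eigenvalues are then $1\pm\sqrt{\rho_j}$, and eigenvectors with different $j$ are orthogonal. The modes used above have $\mu_j=O(\eta)$, and in that range the map $\mu\mapsto2(1-\sqrt{1-\mu})$ has derivative $1+O(\eta)$. So (10) and Lemma 4, with $C_1$ increased by one, also hold for the numbers $2(1-\sqrt{\rho_j})/c_0$. Section 4.4 uses no other property of the eigenvalues.

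## 5 Proofs for the second-order conditions

### 5.1 Proof of Theorem 2

We keep the notation $\nu=\omega/\pi$. Let $W$ consist of the large $\omega$ such that, for all integers $j\ge1$ and $0\le l\le\nu^{2/3}$,
$$
|\lambda_j|\ge\omega^{1/3},\qquad|\nu^2-j^2-l^2|\ge\omega^{1/3}/\log\omega .\tag{13}
$$
For $\nu\in[X,2X]$, the first condition fails on $O(X)$ intervals of length $O(X^{-1/3})$. The second fails on $O(X^{5/3})$ intervals of length $O(X^{-2/3}/\log X)$. Thus $W$ has density one. We set
$$
\Lambda=\omega^{2/3},\qquad\phi=\frac{\omega^{-1/6}}{\log\omega},\qquad\tau=\frac{\omega^{-1/3}}{\log\omega},\qquad\ell=\omega L\in[c\,\omega^{-2/3},3].
$$

**Lemma 6.** *For $\omega\in W$, the parameters (6) and all $j\ge1$, we have*
$$
c\tau\le|\mu_j|\le C,\qquad|\arg\mu_j|\le\min\big(\pi-c,\ \tfrac\pi2+C\phi+C|\mu_j|\big).
$$

*Proof.* Let $v=|\lambda|/\omega$ and $\alpha=\min(|\lambda|/\Lambda,\Lambda/|\lambda|)$. We split (4) as $r=r'r''$, where $r'=(\sigma_1-\lambda)/(\sigma_1+\lambda)$ and $\sigma_1=\Lambda(\phi-i)$. Then $|r'|\le1$ for all modes. The term $-L/2$ in (6) cancels the effect of the overlap to first order: for a small constant $v_0$,
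$$
r''=\exp\big(-2i\lambda/\omega+O(v^3)\big)\qquad\text{if }v\le v_0.\tag{14}
$$
We will see that also $|r''|\le1$. Since $\operatorname{Im}\sigma_m<0$ and $|z_m|<1$, the subdomain problems are then uniquely solvable for each mode.

*Propagating modes with $v\ge v_0$.* Here $R\le1-v$, and
$$
1-|r''|^2=\frac{4v}{(1+v)^2+\ell^2v^2/4}\ge c.
$$
So $r,z_1,z_2$ lie in a fixed compact subset of the open unit disc. By (3),
$$
\mu=\frac{H(rz_1,rz_2)}{H(r^2,z_1z_2)},\qquad H(u_1,u_2):=\frac{1+u_1}{1-u_1}+\frac{1+u_2}{1-u_2}=\frac{2(1-u_1u_2)}{(1-u_1)(1-u_2)}.
$$
As $\operatorname{Re}H>0$ for $|u_1|,|u_2|<1$, the number $\mu$ lies in a fixed compact subset of $\mathbb C\setminus(-\infty,0]$. This implies the claims.

*Propagating modes with $v\le v_0$.* We compare $r$ with the real number $r_0=e^{-2v}(\Lambda-|\lambda|)/(\Lambda+|\lambda|)$. We have $1-|r_0|\ge c(\alpha+v)$, and by (14)
$$
|r-r_0|\le C(\phi\alpha+v^3)\le C(\phi+v^2)(1-|r_0|).
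$$
Let $\mu^0$ be the value of (3) at $r_1=r_2=r_0$. The factors $1\pm r_0$ and $1-r_0z_m$ have modulus at least $1-|r_0|$, so $\mu=\mu^0(1+O(\phi+v^2))$. Since $r_0$ is real, (2) gives $|1-\mu^0|\le1$. Also, with $\kappa=|\lambda|/\pi$,
$$
|\mu^0|\ge\tfrac14(1-r_0^2)\,|1-R^2e^{2\pi i\kappa}|\ge c(\alpha+v)\big(v+\operatorname{dist}(\kappa,\mathbb Z)\big).
$$
In particular $cv^2\le|\mu|\le C$, and the bounds on $\arg\mu$ follow if $v_0$ is small. If $|\lambda|\ge\Lambda$, then $\alpha v=\omega^{-1/3}$. If $|\lambda|\le\Lambda$, the integer $l$ nearest to $\kappa$ satisfies $l\le\min(2\kappa,\nu^{2/3})$, and (13) gives
$$
\alpha|\kappa-l|=\frac{\pi\kappa}\Lambda\cdot\frac{|\nu^2-j^2-l^2|}{\kappa+l}\ge\tau .
$$
In both cases $|\mu|\ge c\tau$.

*Evanescent modes.* With $t=\lambda L=\ell v$ and $Y=1+t^2/4+v^2$, we have
$$
r''=\frac{1+t/2-iv}{1-t/2+iv}\,e^{-t},\qquad|r''|=\exp\big(\operatorname{artanh}(t/Y)-t\big).
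$$
Since $\ell\le3$, we have $Y\ge1+t^2/3+v^2/4$. Together with $t\coth t\le1+t^2/3$, this gives $|r''|\le1$. For $v\ge v_0$ it gives $Y\ge(1+c)\,t\coth t$, and so $|r''|\le e^{-ct}$ by the convexity of $\operatorname{artanh}$.

By (13), $|z_m|\le\exp(-c\,\omega^{1/3})$. Thus $\mu=(1-r^2)(1+O(1/\omega))$ with $|r|\le1$, and it only remains to prove $|1-r^2|\ge c\tau$. We use
$$
1-|r'|^2\ge c\phi\alpha,\qquad|1-r'^2|\asymp\alpha,\qquad|1-r^2|\ge\big|\,|1-r'^2|-|1-r''^2|\,\big| .
$$
For $v\le v_0$, (14) gives $|1-r''^2|\asymp v$. With a large constant $C_2$ and a small constant $c_1$, there are five cases.

1. If $\lambda\le\Lambda$, then $\alpha=\omega^{1/3}v$. Hence $|1-r^2|\ge c\alpha\ge c\,\omega^{-1/3}$ by (13).
2. If $\Lambda\le\lambda\le C_2\omega^{5/6}$, then $|1-r^2|\ge1-|r'|^2\ge c\phi\,\omega^{-1/6}=c\tau$.
3. If $\lambda\ge C_2\omega^{5/6}$ and $v\le v_0$, then $\alpha\le v/C_2^2$. Hence $|1-r^2|\ge cv\ge c\,\omega^{-1/6}$.
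4. If $v\ge v_0$ and $t\le c_1/v$, then $r''=\frac{1-iv}{1+iv}+O(t)$, so $|1-r''^2|\ge c/v$. As $\alpha=\omega^{-1/3}/v$ and $\ell v^2\le c_1$, we get $|1-r^2|\ge c/v\ge c\sqrt\ell$.
5. If $v\ge v_0$ and $t\ge c_1/v$, then $t^2\ge c_1\ell$. Hence $|1-r^2|\ge1-e^{-ct}\ge c\sqrt\ell$.

Since $\sqrt\ell\ge c\,\omega^{-1/3}$, the proof is complete. ∎

By Lemma 6, all $\mu_j$ lie in a fixed compact sector $\Sigma=\{|\mu|\le C,\ |\arg\mu|\le\pi-c\}$, and
$$
\operatorname{Re}(1/\mu_j)\ge-C_3-C_3\phi/|\mu_j|
$$
for a constant $C_3$. Put $b=C_3+2$. The complement of $\Sigma$ is connected and contains $-1/b$. By Runge's theorem, $-b/(1+b\mu)$ can be approximated uniformly on $\Sigma$ by a polynomial $g$. For a sufficiently good approximation, the polynomial $\Psi(\mu)=\mu(1+\mu g(\mu))$, which is independent of $\omega$, satisfies
$$
|\Psi(\mu)|\asymp|\mu|,\qquad\Big|\frac1{\Psi(\mu)}-\frac1\mu-b\Big|=\Big|\frac{g}{1+\mu g}+b\Big|\le1\qquad\text{on }\Sigma\setminus\{0\}.
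$$
At each $\mu_j$ we obtain $\operatorname{Re}(1/\Psi)\ge1-C\phi/|\Psi|$, and therefore
$$
|1-\Psi|^2\le1-|\Psi|^2+2C\phi|\Psi|\le1+C^2\phi^2 .
$$
Now take $M=\lceil C_4/\tau\rceil$ and the polynomial
$$
P=\frac{1-(1-\Psi)^M}{M\Psi},\qquad P(0)=1,\qquad\deg P=O(\omega^{1/3}\log\omega).
$$
Since $M\phi^2=O(1/\log\omega)$, we have $|P(\mu_j)|\le3/(cM\tau)$ for large $\omega$. This is at most $\frac12$ if the constant $C_4$ is large. ∎

### 5.2 Proof of Theorem 3

For a propagating mode, we have $z_1=z_2=z=Re^{i|\lambda|}$ and $\rho=((r-z)/(1-rz))^2$. Consider the propagating modes with $\omega^{8/13}\le|\lambda|\le2\omega^{8/13}$. Since $8/13<5/8$, they satisfy, uniformly,
$$
R=1+o(1),\qquad r=1-(1-i)\frac{|\lambda|}{p_1}(1+o(1)).
$$
Consequently
$$
|r-z|^2-|1-rz|^2=-4\operatorname{Im}r\operatorname{Im}z-(1-|r|^2)(1-|z|^2)=\frac{4|\lambda|}{p_1}\big(-\sin|\lambda|+o(1)\big).
$$
It suffices to find one of these modes with $\sin|\lambda_j|\le-\frac12$. Their indices fill an interval of length $J\asymp\omega^{3/13}$, on which the third derivative of $j\mapsto\sqrt{\omega^2-\pi^2j^2}$ has modulus $\asymp\vartheta:=\omega^{-1/13}$. For each fixed integer $m\ne0$, van der Corput's third derivative estimate [21, Theorem 5.11] gives
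$$
\sum_je^{im|\lambda_j|}=O\big(J\vartheta^{1/6}+J^{1/2}\vartheta^{-1/6}\big)=o(J).
$$
By Weyl's criterion, these $|\lambda_j|$ become equidistributed modulo $2\pi$ as $\omega\to\infty$, and the required mode exists. ∎
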